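# Exact learning of linear combinations of monotone terms with half as many function value queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nakamura and Abe showed that a nonnegative linear combination of $s$ monotone terms in $n$ variables can be identified with $(n-\lfloor\log s\rfloor+1)s$ function value queries. We halve the leading term of this bound. For every $\varepsilon>0$ we give a randomized polynomial-time algorithm that is always correct and, on every target, makes at most $(\frac12+\varepsilon)ns+O_\varepsilon(n+s)$ queries in expectation. If $s$ is given, the bound becomes $(\frac12+\varepsilon)(n-\lfloor\log s\rfloor)s+O_\varepsilon(n+s)$. When $s\to\infty$ and $s=o(n)$, the constant $\frac12$ is optimal, and no deterministic algorithm achieves a constant below 1.

## 1. Introduction

We study the exact identification of a function $F=\sum_t a_t t$ on $\{0,1\}^n$, where the sum ranges over $s$ unknown monotone terms with unknown positive coefficients. The learner may ask for the value of $F$ at any assignment.

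Nakamura and Abe [10, Theorem 3.1] solved this problem with $(n-\lfloor\log s\rfloor+1)s$ queries and proved a lower bound of $\Omega(ns/\log s)$. Chakrabarty and Huang [2] obtained $O(ns)$ queries for the equivalent problem of learning coverage functions. Wendler et al. [12] obtained $ns-s\log s+s$ queries under a condition that also allows negative coefficients. Better bounds are known for short terms. For terms of size at most $d$, Erginbas et al. [6] use $O(sd\log(n/d))$ queries, and for constant $d$, Bshouty and Mazzawi [1] use $O(s\log n/\log s)$. For unrestricted terms and arbitrary positive coefficients, we know of no earlier improvement to the leading term in [10].

In this paper we show that randomization halves that term on every target. Together with a lower bound that comes from learning partitions, this determines the optimal expected number of queries of an always-correct learner:
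$$\left(\tfrac12+o(1)\right)ns\qquad\text{when } s\to\infty \text{ and } s=o(n).$$
The upper bound holds for all $n$ and $s$, and it is our contribution. The lower bound adapts an argument of Lutz et al. [9].

If each variable is absent from exactly one term, the factor $\frac12$ is the familiar saving from searching for that term in random order. In general a variable can be absent from any subset of the terms, and a query cannot select an arbitrary subset of the terms. We overcome these difficulties by dividing the terms into sets of two kinds. In a small set, the variables already learned supply enough subsets for coin weighing. In a large set, branching on variables in random order gives the saving.

## 2. Preliminaries

We identify variables with their indices in $\{1,\dots,n\}$. A term is represented by the *point* $p\in\{0,1\}^n$ in which $p_v=1$ exactly when $x_v$ does **not** occur in the term. Its *weight* $w(p)$ is its coefficient, and the weight of a set is the sum of the weights of its points. Let $P$ be the set of the $s$ points of $F$. For $Z\subseteq P$ and a set $R$ of variables, put
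$$Z[R]=\{p\in Z: p_v=1\text{ for all }v\in R\}.$$
A *query to $Z$* returns $w(Z[R])$ for a chosen $R$. A query to $P$ is just the value of $F$ at the assignment $0_R$, whose zeros are the variables in $R$. We use positivity only through the following fact:

$(*)$ If $Y'\subseteq Y\subseteq P$, then $w(Y')=0$ only if $Y'=\emptyset$, and $w(Y')=w(Y)$ only if $Y'=Y$.

The *sides* of $Z$ at $v$ are $Z[v]$ and $Z\setminus Z[v]$. The variable $v$ *splits* $Z$ if both are nonempty. We need three operations, which underlie the algorithms in [2, 6, 10, 12].

*Branching.* To branch on $v$ is to learn $Z[v]$ first and $Z\setminus Z[v]$ second. A query to either side then costs one query to $Z$, since in the second case we subtract the known contribution of $Z[v]$. Thus any set reached by repeated branching can be queried at unit cost. Before $Z[v]$ is learned, a query to the other side costs two queries.

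*Profiles.* The profile of $Z$ consists of $w(Z)$ and all the numbers $w(Z[v])$. It shows which variables split $Z$. If none does, it determines $Z$. Given the profile of $Z$, we obtain the profiles of both sides at $u$ by asking for $w(Z[\{u,v\}])$ for each $v$ that splits $Z$.

*Direct steps.* The values of a set of variables divide $Z$ into *classes*. Suppose that the patterns and weights of the classes are known. We can add a variable $i$ with one query per class. Take the classes in decreasing order of their number of ones, and query $R\cup\{i\}$, where $R$ is the set of ones of the class. All other classes that contribute to the answer have already been treated. Direct steps alone learn $P$ with at most $ns+1$ queries.

We write $\log$ for $\log_2$.

## 3. Learning with nonnegative coefficients

### 3.1. A randomized learning algorithm

Fix a small $\delta>0$. Constants in $O(\cdot)$ are absolute unless they carry a subscript. Let $K_0\ge1/\delta$ be the constant of Lemma 3.3 below, and put
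$$K=\lceil K_0/\delta\rceil,\qquad b=\lceil 5\delta^{-1}\ln n\rceil .$$

To *survey* a set $Y$, draw uniformly random variables and add them by direct steps. Stop and call $Y$ *rich* when there are at least $K$ classes. Stop and call $Y$ *poor* when $b$ consecutive draws create no new class. The classes of a poor set are its *parts*; an empty set is poor and has no parts.

A survey costs $O(K^2b)$ queries. It is *misleading* if it ends in "poor" although more than $\delta n$ variables split at least one part. This has probability at most $K(1-\delta)^b\le Kn^{-5}$.

Given $Z$, we survey the two sides at a variable $u$ once, when the outcome is first needed. If both are rich, $u$ is *balanced*. Otherwise we fix a poor side and call it $D_u$. The algorithm, shown in Fig. 1, branches for as long as balanced variables are easy to find. It then uses the procedures Small and Large of Sections 3.2 and 3.3.

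```
procedure Learn(Z)
begin
  draw b variables independently and uniformly
  if one of them, u, is balanced then
    Learn(Z[u]); Learn(Z \ Z[u])
  else
    draw j uniformly from {1, ..., ⌈1/δ⌉}
    M := 2^j ⌈(log n)^2⌉
    Small(Z, M)
    if Small gave up then Large(Z)
  end if
end
```

Fig. 1. Procedure Learn.

**Theorem 3.1.** *For every $\varepsilon>0$ there are a constant $C$ and a randomized algorithm with the following property. Given query access to any linear combination of $s$ monotone terms with positive coefficients, the algorithm always identifies it, runs in time polynomial in $n$ and $s$, and makes at most*
$$(\tfrac12+\varepsilon)ns+C(n+s)$$
*queries in expectation. The algorithm is not given $s$.*

**Proof.** We may assume that $n$ is large in terms of $\delta$, since otherwise direct steps cost $O_\delta(s)+1$ queries. One query detects the case $s=0$. We derive the theorem from two lemmas, which are proved in the following subsections.

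**Lemma 3.1.** *For the values of $M$ in Fig. 1, Small$(Z,M)$ learns $Z$ if $|Z|\le M$ and gives up otherwise. Its expected number of queries is at most*
$$(\tfrac12+O(\delta))\,n\min(|Z|,M)+(K_0+1)n.$$

**Lemma 3.2.** *Fix the outcomes of all $2n$ surveys of sides of $Z$. Then Large$(Z)$ learns $Z$ with at most $n|Z|+1$ further queries. If no survey is misleading and at most $\delta n$ variables are balanced, the expected number of further queries is at most*
$$(\tfrac12+O(\delta))n|Z|+O(K^2n).$$

The lemmas show that Learn$(P)$ is always correct. Call $Z$ *terminal* if Learn$(Z)$ takes the else branch. The terminal sets partition $P$, and each has at least $K$ points unless it equals $P$.

There are fewer than $2s$ calls to Learn. Each spends $O(K^2b^2)\le\delta n$ queries looking for a balanced variable.

Consider a terminal set $Z$. If $Z\ne P$, the term $(K_0+1)n$ in Lemma 3.1 is at most $2\delta n|Z|$. Apart from that term, a run of Small that gives up has expected cost $O(nM)$. The possible values of $M$ below $|Z|$ sum to at most $2|Z|$, and each has probability at most $\delta$. Such runs therefore contribute $O(\delta n|Z|)$ in expectation.

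If Large is called, then $|Z|>(\log n)^2$. The $O(K^2bn)$ queries for all its surveys and the term $O(K^2n)$ are then together at most $\delta n|Z|$.

Finally, given that Learn$(Z)$ is called, the probability that $Z$ is terminal and violates the hypothesis of Lemma 3.2 is at most $n^{-5}+2Kn^{-4}$. Each point belongs to at most $n+1$ of the sets on which Learn is called. By the unconditional bound in Lemma 3.2, these events contribute $O(s)$ queries in expectation.

The total is $(\frac12+O(\delta))ns+O_\delta(n+s)$, and we take $\delta$ to be a small multiple of $\varepsilon$. All computations take polynomially many arithmetic operations. In particular, the exhaustive searches in Section 3.2 range over sets of constant size. □

**Corollary 3.1.** *If an upper bound $s\le2^n$ on the number of terms is given, then $(\frac12+\varepsilon)(n-\lfloor\log s\rfloor)s+O_\varepsilon(n+s)$ queries suffice in expectation.*

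**Proof.** Choose an integer $c\ge1$ with $2^c\ge C/\varepsilon$, and let $t=\max(0,\lfloor\log s\rfloor-c)$. Branch on the first $t$ variables, and apply Theorem 3.1 to each of the $2^t$ resulting sets on the other variables. The expected cost is at most
$$(\tfrac12+\varepsilon)(n-t)s+C2^t(n-t)+Cs.$$
The middle term is $Cn$ if $t=0$, and at most $\varepsilon(n-t)s$ otherwise. Now replace $\varepsilon$ by $\varepsilon/2$. □

### 3.2. Learning a small set

On a small set of points, we can arrange that almost every variable repeats an earlier one. We first show how to find out which one it repeats.

Let $B$ be a set of $m$ elements with known weights satisfying $(*)$. Let $\mathcal F$ be a known family of subsets of $B$ such that any two elements are separated by some member. An unknown $A\in\mathcal F$ is to be identified. A *test* returns $w(A\cap T)$, where $T$ is a chosen intersection of members of $\mathcal F$. We allow $T=B$.

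**Lemma 3.3.** *There is a constant $K_0$, depending only on $\delta$, such that for $m\ge K_0$ a randomized procedure always identifies $A$, using at most $2m$ tests and at most $(\frac12+O(\delta))m$ tests in expectation.*

**Proof.** We first find most elements of $A$ with very few tests, and then search for the others. The first stage uses the following standard form of random coin weighing (see [5], and [1, 3] for real weights).

**Claim 3.1.** *For every positive integer $a$ there is an $L\ge2$ with the following property. For any sets $V_1,\dots,V_L$ of at most $2^a$ reals each, some list of at most $\delta L$ subset sums of coordinates distinguishes all vectors in $V_1\times\dots\times V_L$.*

**Proof of Claim 3.1.** Suppose that a real vector has $k\ge1$ nonzero coordinates. By the Erdős–Littlewood–Offord inequality [4], a uniformly random subset of its coordinates sums to zero with probability at most $\binom{k}{\lfloor k/2\rfloor}2^{-k}\le\min(\frac12,k^{-1/2})$.

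Choose $r=\lfloor\delta L\rfloor$ random subsets. Treating the cases $k\le\sqrt L$ and $k>\sqrt L$ separately, the expected number of nonzero difference vectors on which all the sums vanish is at most
$$(4^aL+1)^{\sqrt L}\,2^{-r}+4^{aL}L^{-r/4}.$$
This is less than 1 for large $L$. □

**Claim 3.2.** *For large $m$, at most $2\delta m+1$ tests suffice to find a set $U\subseteq B$ and the set $A\setminus U$, in such a way that $\mathbb E|A\cap U|=O(\delta m)$.*

**Proof of Claim 3.2.** For $X\subseteq B$, let $c(X)$ be the intersection of all members of $\mathcal F$ that contain $X$. If $X\subseteq A$, then $c(X)\subseteq A$. Hence the single test $c(\{x\})$ decides whether $x\in A$.

We reveal a random sample to remove dependencies among the other elements, an idea familiar from correlation rounding [11]. Put $h=\lfloor\delta^2m/4\rfloor$ and $a=\lceil5/\delta^3\rceil$, and take $L$ from Claim 3.1. For large $m$ we have $m/h\le5/\delta^2$.

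Draw $\lceil\delta m\rceil$ independent uniform elements of $B$ and test each for membership in $A$. If fewer than $2h$ draws lie in $A$, stop with $U=B$. Otherwise let $y_1,\dots,y_{2h}$ be the first such draws. Choose $t$ uniformly from $\{0,\dots,h-1\}$ and define
$$E=\{y_1,\dots,y_t\},\qquad W=c(\{y_1,\dots,y_{2h}\}),\qquad \alpha(x)=c(E\cup\{x\})\setminus W.$$
We know that $W\subseteq A$. An element $x\notin W$ belongs to $A$ exactly when $\alpha(x)\subseteq A$.

Call an $L$-element set $X\subseteq B\setminus W$ *free* if

1. $|\alpha(x)|\le a$ for every $x\in X$, and
2. for every $X'\subseteq X$, the set $c(E\cup X')\setminus W$ is the disjoint union of the sets $\alpha(x)$, $x\in X'$.

For a free set, the test $c(E\cup X')$ yields $\sum_{x\in X'}w(A\cap\alpha(x))$. Each summand has at most $2^a$ possible values. By Claim 3.1, at most $\delta L$ tests determine all the summands, and hence $A\cap X$.

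Start with $U=B\setminus W$. While $U$ contains a free set $X$, determine $A\cap X$ and remove $X$ from $U$. This proves the bound on the number of tests.

It remains to bound $\mathbb E|A\cap U|$, and we may assume that $|A|>\delta m$. By Chebyshev's inequality, the early stop has probability at most $\delta$ for large $m$. We condition on its not occurring. The $y_i$ are then independent and uniform in $A$.

For an independent uniform $x\in A$, telescoping over $t$ gives
$$\mathbb E|\alpha(x)|\le\mathbb E\,|c(E\cup\{x\})\setminus c(E)|\le m/h.$$
So in expectation at most $\delta m$ elements $x\in A$ have $|\alpha(x)|>a$.

Let $X=(z_1,\dots,z_L)$ be a further independent sample from $A$, and let $X^k$ be $X$ without its $k$th entry. Call $y\in c(E\cup X)\setminus W$ *irregular* if there is no $k$ such that
$$y\in c(E\cup\{z_k\})\quad\text{and}\quad y\notin c(E\cup X^k).$$
If no element is irregular and all entries of $X$ lie outside $W$, then the entries are distinct and condition 2 holds.

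Suppose that the final $U$ contains more than $\delta m$ elements $x\in A$ with $|\alpha(x)|\le a$. All entries of $X$ are such elements with probability at least $\delta^L$. In that case an irregular element exists, because $U$ contains no free set. It therefore suffices to prove
$$\Pr[\text{some element is irregular}]\le\delta^{L+1},\tag{1}$$
since the supposition then has probability at most $\delta$.

Only elements of $A$ can be irregular, so fix $y\in A$. Let $\Lambda$ be a large integer. For the analysis, choose $d$ uniformly from $\{1,\dots,\Lambda\}$, and take independent samples $G_1,\dots,G_L$ of $d$ draws from $A$ each. If $y$ is irregular, one of the following holds:

(i) for some $k$, we have $y\in c(E\cup X)$, $y\notin c(E\cup\{z_k\})$ and $y\notin c(E\cup X^k\cup G_k)$;

(ii) $y\notin W$, and $y\in c(E\cup X^k\cup G_k)$ for every $k$.

For (i), fix $k$. List the draws of $E,X^k,G_k,z_k$ in this order, and extend them to an infinite sequence $e_1,e_2,\dots$ of independent uniform elements of $A$. This sequence is independent of $(t,d)$. Let $\tau$ be least with $y\in c(\{e_1,\dots,e_\tau\})$. When $\tau\ge1$, let $\sigma$ be least with $y\in c(\{e_1,\dots,e_\sigma,e_\tau\})$.

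Event (i) for this $k$ forces $\tau=t+L+d$ and $t<\sigma<t+L$. For a given sequence, fewer than $L$ of the $h\Lambda$ pairs $(t,d)$ satisfy these conditions. Summing over $k$, event (i) has probability at most $L^2/(h\Lambda)$.

For (ii), condition on $t$, $d$ and $E$, where we may suppose that $y\notin c(E)$. Let $\rho$ be the probability that adding $\Lambda+L$ fresh draws to $E$ puts $y$ in the closure. The draws $y_{h+1},\dots,y_{2h}$ contain $g=\lfloor h/(\Lambda+L)\rfloor$ independent samples of that length. Hence $\Pr[y\notin W]\le(1-\rho)^g$.

Let $\varphi(X^k)$ be the probability over $G_k$ that $y\in c(E\cup X^k\cup G_k)$. Then $0\le\varphi\le1$ and $\mathbb E\varphi\le\rho$. The functional Loomis–Whitney inequality [7] states that, for independent coordinates and nonnegative functions $\varphi_k$,
$$\mathbb E\prod_{k=1}^L\varphi_k(X^k)\le\prod_{k=1}^L\big(\mathbb E\,\varphi_k(X^k)^{L-1}\big)^{1/(L-1)}.$$
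In our case the right side is at most $\rho^{L/(L-1)}$. Under the conditioning, $W$ is independent of $X$ and the $G_k$. Since $\rho(1-\rho)^g\le1/g$, the conditional probability of (ii) is at most
$$\rho^{L/(L-1)}(1-\rho)^g\le\rho\,g^{-1/(L-1)}.$$
Moreover,
$$\mathbb E\big[\rho\,\mathbf 1_{y\notin c(E)}\big]=\Pr[t<\tau\le t+\Lambda+L]\le(\Lambda+L)/h.$$

Summing over $y$, the probability in (1) is at most
$$\frac5{\delta^2}\left(\frac{L^2}{\Lambda}+(\Lambda+L)\,g^{-1/(L-1)}\right).$$
Taking first $\Lambda$ and then $m$ sufficiently large proves (1). □

**Proof of Lemma 3.3** (*continued*). Divide $B$ recursively into *groups*. Whenever a member of $\mathcal F$ has at least two elements of a group inside it and at least two outside, divide that group accordingly and place the inside part first.

Each final group $\Gamma$ has at least two elements. Every member of $\mathcal F$ that divides $\Gamma$ leaves a single element on one side. Call the elements singled out in this way the *tips* of $\Gamma$.

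Treat the groups in order. Consider the intersection of the dividing sets inside which $\Gamma$ fell. It consists of $\Gamma$ and elements of earlier groups, on which $A$ is already known. One test therefore yields $w(A\cap\Gamma)$. One further test yields $w(A\cap\Gamma\cap S)$ for any $S\in\mathcal F$, and so decides whether a given tip belongs to $A$.

If $A\cap U\cap\Gamma=\emptyset$, the first test reveals this, and we are done at cost $1\le|\Gamma|/2$. Otherwise, test the tips in random order until the weights show that the untested elements lie all inside or all outside $A$. If $A$ does not divide $\Gamma$, this holds immediately. If it does, then $A\in\mathcal F$ singles out a tip, and we stop at that tip at the latest. The expected cost is at most $1+(|\Gamma|+1)/2$.

This stage thus takes at most $\frac m2+\frac32\mathbb E|A\cap U|$ tests in expectation, and never more than $3m/2$. Claim 3.2 completes the proof. □

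**Proof of Lemma 3.1.** Small treats the variables $i=1,\dots,n$ in order and maintains the classes of $Z$ defined by the variables treated so far. It gives up as soon as there are more than $M$ classes.

The classes are collected into *blocks*, initially a single one. Whenever a treated variable has at least $K_0$ classes of a block on each side, we divide the block and place the side with value 1 first. Variable $i$ is treated on the blocks in order. As with branching, a query to a block that uses only variables up to $i$ has unit cost, because the earlier blocks are known on these variables.

Only the initial block can have fewer than $K_0$ classes. In that case we use a direct step, at a total cost of at most $K_0n$.

For a block $Y$ with $m\ge K_0$ classes, let $B$ be its set of classes. Let $\mathcal F=\{S_j:j<i\}$, where $S_j$ consists of the classes with value 1 at $j$. Run the procedure of Lemma 3.3 on the hypothesis that $Y[i]=Y[j]$ for some $j<i$. The test $\bigcap_{j\in R}S_j$ is implemented by the query $w(Y[R\cup\{i\}])$. Interrupt the procedure if it exceeds $2m$ tests or receives an impossible answer.

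If it returns a set $S_j$, use two queries to check that
$$w(Y[i])=w(Y[\{i,j\}])=w(Y[j]).$$
By $(*)$, these equalities hold exactly when $Y[i]=Y[j]$. If no set is confirmed, use a direct step. The outcome is always correct. When the hypothesis is true, the expected cost is $(\frac12+O(\delta))m$. When it is false, the cost is $O(M)$.

If the hypothesis is false, then $i$ either splits a class or adds a new member to $\mathcal F$. While a block and its classes stay unchanged, $\mathcal F$ has at most $2(M+1)^{K_0}$ members, because each member or its complement has fewer than $K_0$ elements. Blocks and classes are divided $O(M)$ times in all. False hypotheses therefore cost $M^{O(K_0)}$ queries in total. This is less than $n$, since $M=O_\delta((\log n)^2)$. □

### 3.3. Learning a large set

Let $V$ be the set of variables that are not balanced for $Z$. Procedure Large, shown in Fig. 2, removes their poor sides in random order. It maintains profiles, so a branching costs one query for each variable that splits the set being divided. The figure specifies the tree of branchings, which is traversed as in Section 2.

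```
procedure Large(Z)
begin
  complete the surveys and obtain the profile of Z
  Y := Z
  for each u in V, in uniformly random order
    Q_u := Y ∩ D_u;  Y := Y \ Q_u    (branch on u if both are nonempty)
    learn Q_u by branching, first on variables drawn in the survey
      of D_u until its parts are separated, then on any variables
  end for
  learn Y by branching on any variables
end
```

Fig. 2. Procedure Large. A set is only branched on a variable that splits it.

**Proof of Lemma 3.2.** The first profile costs $n+1$ queries, and there are $|Z|-1$ branchings. This gives the unconditional bound. Assume now that no survey is misleading and that at most $\delta n$ variables are balanced.

Generate the random order by giving each $u\in V$ a clock that rings at an independent exponential time of mean 1. Let $Y(t)$ be the set remaining at time $t$. Call $v\in V$ *alive* if $D_v$ meets $Y(t)$, and let $N(t)$ count the alive variables. The clock of an alive variable has not yet rung, so nonempty sets $Q_u$ are removed at rate $N(t)$. Hence
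$$\int_0^\infty\mathbb EN(t)\,dt\le|Z|.\tag{2}$$
A variable that splits $Y(t)$ is alive or balanced. The expected cost of the removals is therefore at most
$$\int_0^\infty(\mathbb EN(t))^2dt+\int_0^\infty\operatorname{Var}N(t)\,dt+\delta n|Z|.\tag{3}$$

**Claim 3.3.** *The first integral in (3) is at most $n|Z|/2$.*

**Proof of Claim 3.3.** Let $d(p)$ be the number of $v\in V$ with $p\in D_v$. The point $p$ survives to time $t$ with probability $e^{-d(p)t}$. Let $q_v(t)$ be the probability that $v$ is alive. We show that
$$\int_0^\infty q_v(t)^2dt\le\sum_{p\in D_v}\frac1{2d(p)}.\tag{4}$$
The claim follows, since $(\mathbb EN)^2\le n\sum_vq_v^2$ and the right sides of (4) sum to at most $|Z|/2$.

Add the points of $D_v$ in nondecreasing order of $d(p)$, and consider the probability that some point added so far survives. The first point contributes exactly $1/(2d(p))$ to the integral of its square.

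For a later point $p$, let $q$ be this probability before $p$ is added. Put $x=e^{-d(p)t}$ and $z=1-q$. Our ordering gives $q\ge x$, so $z\le1-x$. Conditioning on the survival of $p$ only forbids certain clocks to ring, which cannot make the removal of all earlier points more likely. The new probability is thus at most $q+xz$. Its square exceeds $q^2$ by at most $x\psi$, where
$$\psi=2z-(2-x)z^2 .$$

We always have $\psi\le1/(2-x)$. If $x\ge\frac12$, then $\psi$ increases with $z$ on $[0,1-x]$, and so $\psi\le x(1-x)(3-x)$. Since $x\,dt=-dx/d(p)$, the contribution of $p$ is at most
$$\frac1{d(p)}\left(\int_0^{1/2}\frac{dx}{2-x}+\int_{1/2}^1x(1-x)(3-x)\,dx\right)=\frac{\ln\frac43+\frac{37}{192}}{d(p)}<\frac1{2d(p)}.$$
This proves (4). □

For a part $\Pi$ of $D_u$, let $I_\Pi=\{v\in V:\Pi\subseteq D_v\}$. This set contains $u$. Define
$$H_u(t)=\sum_{\Pi\text{ a part of }D_u}|I_\Pi|\cdot\mathbf 1[\text{no clock in }I_\Pi\text{ has rung by time }t].$$
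Suppose that $D_v$ contains a surviving point of $\Pi$. Then either $v$ splits $\Pi$, or $v\in I_\Pi$ and no clock in $I_\Pi$ has rung. Consequently,
$$|\{v\in V: D_v\cap D_u\cap Y(t)\neq\emptyset\}|\le\delta n+H_u(t).\tag{5}$$

**Claim 3.4.** *The second integral in (3) is at most $2\delta n|Z|+4K^2n$.*

**Proof of Claim 3.4.** Let $\kappa_u(t)$ be the amount by which $N(t)$ would fall if the clock of $u$ rang now. It is zero if that clock has already rung.

The Efron–Stein inequality bounds the variance of a function of independent variables by the sum, over the variables, of its expected variance given all the others. Apply it to the indicators of which clocks have rung by time $t$. It gives
$$\operatorname{Var}N(t)\le(1-e^{-t})\sum_u\mathbb E\kappa_u(t)^2\le t\sum_u\mathbb E\kappa_u(t)^2.$$
By (5), $\kappa_u\le\delta n+H_u$. Hence $\kappa_u^2\le2\delta n\,\kappa_u+4H_u^2$.

We have $\sum_u\mathbb E\kappa_u=-\frac d{dt}\mathbb EN$. Integration by parts and (2) give $\int_0^\infty t\sum_u\mathbb E\kappa_u\,dt\le|Z|$. Since $D_u$ has fewer than $K$ parts, the Cauchy–Schwarz inequality gives
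$$\int_0^\infty t\,\mathbb EH_u^2\,dt\le K\sum_\Pi\int_0^\infty t\,|I_\Pi|^2e^{-|I_\Pi|t}dt\le K^2.$$
These bounds prove the claim. □

**Proof of Lemma 3.2** (*continued*). It remains to count the branchings inside the sets $Q_u$ and the final $Y$. Let $H_u^*$ be the value of $H_u$ just before the clock of $u$ rings. That clock is the first in $I_\Pi$ with probability $1/|I_\Pi|$, so $\mathbb EH_u^*\le K$.

By (5), at most $2\delta n+H_u^*$ variables split $Q_u$, including the balanced ones. Fewer than $K$ branchings separate its parts, and each later branching costs at most $\delta n$. There are at most $|Q_u|$ branchings in all, so learning $Q_u$ costs at most $2\delta n|Q_u|+KH_u^*$. Only balanced variables split the final $Y$.

The expected cost of all these branchings is therefore at most $2\delta n|Z|+K^2n$. Adding (3) and the first profile proves the lemma. □

### 3.4. A lower bound

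The following bound comes from learning a partition by pairwise comparisons. The argument of exchanging two colors is used for that problem by Liu and Mukherjee [8] in the worst case and by Lutz et al. [9] in the average case. We include the form we need.

**Theorem 3.2.** *Every always-correct randomized learner, even one that is given $s$, makes at least $(s-1)(2n-s)/4$ queries in expectation on some target with at most $s$ terms and positive coefficients.*

**Proof.** Color the variables independently and uniformly with $s$ colors, and let
$$F=\sum_{\alpha=1}^s\ \prod_{v\text{ not colored }\alpha}x_v .$$
For nonempty $R$, the value $F(0_R)$ is 1 if $R$ is monochromatic and 0 otherwise. For empty $R$ it is $s$. Simulate a query by comparing the color of one variable of $R$ with those of the others, stopping at the first difference. Each query produces at most one answer "different".

Fix the learner's random choices and two colors $\alpha\ne\beta$. Condition on the set $S$ of variables with these colors and on the colors of all other variables. Consider the graph on $S$ formed by the comparisons made so far. Exchanging $\alpha$ and $\beta$ on a component preserves all answers. Hence a comparison that joins two components is answered "different" with conditional probability $\frac12$.

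When the learner stops, the graph has at most one component, since otherwise an exchange would give another consistent target. So at least $|S|-1$ joining comparisons occur. The expected number of comparisons between a variable of color $\alpha$ and one of color $\beta$ is thus at least $(2n/s-1)/2$. Summing over the $\binom s2$ pairs of colors gives the bound. □

## 4. Remarks

Randomization is necessary for our improvement. Liu and Mukherjee [8, Theorem 1.2] show that a deterministic algorithm needs $(s-1)n-\binom s2$ comparisons to learn a partition of $n$ elements into $s$ classes, for $2\le s\le n$. In the simulation above, we may omit comparisons whose answer "same" follows by transitivity, so that fewer than $n$ such answers occur. A deterministic learner therefore needs at least $(s-2)n-\binom s2$ function value queries. Table 1 compares the resulting bounds.

Table 1. Number of queries when $s\to\infty$ and $s=o(n)$

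| Learner | Upper bound | Lower bound |
|---|---|---|
| Deterministic | $(1+o(1))ns$ [10] | $(1-o(1))ns$, from [8] |
| Randomized, always correct | $(\frac12+o(1))ns$, Theorem 3.1 | $(\frac12-o(1))ns$, Theorem 3.2 |

Our algorithm uses only property $(*)$. Theorem 3.1 and Corollary 3.1 therefore also hold for coefficients of either sign, provided that no nonempty subset of them sums to zero. This is the assumption made in [6].

The constant $C$ in our proof grows very quickly as $\varepsilon$ decreases, and we do not claim the $O(ns^2)$ running time of [10]. We also leave open whether $o(ns)$ queries suffice whenever $s$ is superpolynomial in $n$.

## References

[1] N.H. Bshouty and H. Mazzawi, Optimal query complexity for reconstructing hypergraphs, in: *Proc. STACS* (2010); arXiv:1001.0405.

[2] D. Chakrabarty and Z. Huang, Testing coverage functions, in: *Proc. ICALP* (2012); arXiv:1205.1587.

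[3] S.-S. Choi and J.H. Kim, Optimal query complexity bounds for finding graphs, in: *Proc. STOC* (2008) 749–758.

[4] P. Erdős, On a lemma of Littlewood and Offord, *Bull. Amer. Math. Soc.* **51** (1945) 898–902.

[5] P. Erdős and A. Rényi, On two problems of information theory, *Publ. Math. Inst. Hungar. Acad. Sci.* **8** (1963) 229–243.

[6] Y.E. Erginbas, J.S. Kang, E. Polito and K. Ramchandran, Adaptive sparse Möbius transforms for learning polynomials, arXiv:2602.06246 (2026).

[7] H. Finner, A generalization of Hölder's inequality and some probability inequalities, *Ann. Probab.* **20** (1992) 1893–1901.

[8] X. Liu and S. Mukherjee, Tight query complexity bounds for learning graph partitions, in: *Proc. COLT* (2022); arXiv:2112.07897.

[9] Q. Lutz, É. de Panafieu, A. Scott and M. Stein, Active clustering for labeling training data, in: *Proc. NeurIPS* (2021).

[10] A. Nakamura and N. Abe, Exact learning of linear combinations of monotone terms from function value queries, *Theoret. Comput. Sci.* **137** (1995) 159–176.

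[11] P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, in: *Proc. SODA* (2012).

[12] C. Wendler, A. Amrollahi, B. Seifert, A. Krause and M. Püschel, Learning set functions that are sparse in non-orthogonal Fourier bases, in: *Proc. AAAI* (2021); arXiv:2010.00439.
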